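\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{algorithm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Approximation Threshold for Nearest Disjoint Centroids Is $\ln p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest disjoint centroid classifier of Fraiman and Li is defined by partitioning $p$ features among $k$ classes so as to minimize a sum of dimensionality-normalized squared distances. In this paper, we determine how well this objective can be minimized in polynomial time: (1) a deterministic algorithm has approximation ratio $\ln p+O(\sqrt{\ln p\ln\ln p})$, and (2) the ratio $(1-\delta)\ln p$ is NP-hard to achieve for every $\delta>0$, even with two samples per class. The natural linear relaxation has integrality gap $\Omega(\sqrt p)$, and our algorithm repairs it with inequalities derived from minimum cost flows. We also study the dependence on the number of classes. The ratio $1+\delta$ is attainable in time $(k/\delta)^{O(k)}$ times a fixed polynomial, whereas exact minimization is W[1]-hard in $k$, and its running time $p^{O(k)}$ is nearly optimal under the exponential time hypothesis.
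\end{abstract}

\section{Introduction}\label{sec:intro}
Many classification methods are defined as minimizers of an empirical risk, and then fitted by a heuristic. For such a method, it is natural to ask how close to the minimum any efficient algorithm can come. For the nearest centroid classifier and its shrunken version \citep{tibshirani2002}, the question does not arise, because the centroids are given by explicit formulas.

The nearest disjoint centroid classifier of \citet{fraiman2021} is different. It gives every class its own nonempty group of features, with the groups forming a partition, and divides each squared distance by the size of the group. The same normalization appears in their work on biclustering \citep{fraiman2020}. Fraiman and Li proved that near-minimizers of the resulting empirical risk are consistent. They described the search for the best partition as intractable, and used an adaptation of $k$-means in its place. To our knowledge, neither a hardness proof nor an approximation ratio of smaller order than the trivial ratio $p$ has been given.

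The objective is a sum of averages, and a few relatives of it have been studied in optimization. \citet{gal1995} gave a polynomial algorithm for maximizing a sum of weighted averages when the weight of an item does not depend on its group. The closest work is that of \citet{borgwardt2015}, whose normed least-squares assignment has an objective of the same form as ours, with weighted items and balancing constraints. They replace the denominators by fixed estimates. The resulting ratio is good when the group sizes are nearly prescribed, but it is of order $p$ when they are free. \citet{bhawalkar2024} obtained constant upper and lower bounds on the approximability of a different allocation problem, in which the averages are constrained and the total value is maximized.

In this paper, we show that the best ratio attainable in polynomial time is $(1+o(1))\ln p$, unless $\mathrm P=\mathrm{NP}$. The lower bound is a short reduction from set cover, and most of the work goes into the matching algorithm. The usual method for set cover draws about $\ln p$ rounds of sets from a fractional solution and takes their union. Here that method fails, because a class that accepts an expensive feature needs cheap features to keep its average low. The classes compete for the cheap features, and none of them may be left empty. As a result, the natural relaxation can be wrong by a factor of order $\sqrt p$. We find a family of valid inequalities under which about $\ln p$ rounds of sampled groups can share the features almost without loss, while every class keeps one feature in reserve.

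Our proof uses several known ideas. The inequalities rest on the substitutes property of assignment and flow problems \citep{shapley1962,gale1981}. They are generated only when rounding fails, as in the round-or-cut method \citep{carr2000,an2017}, and the sampling is derandomized with pessimistic estimators \citep{raghavan1988}. The analysis of the sampling is in the spirit of the Poisson clock argument of \citet{calinescu2007} and of contention resolution for matroid unions \citep{chekuri2024}.

We begin in Section \ref{sec:problem} by writing the objective in matrix form. In Section \ref{sec:theory}, we state the main theorem, prove the matching lower bound, and treat the case of few classes. In Section \ref{sec:proof}, we prove the main theorem. In Section \ref{sec:algorithm}, we summarize the algorithm, and in Section \ref{sec:discussion}, we discuss the scope of the results.

\section{Problem Formulation}\label{sec:problem}
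Write $[m]=\{1,\ldots,m\}$. The input consists of samples $X_1,\ldots,X_n\in\mathbb Q^p$ divided into nonempty classes with index sets $S_1,\ldots,S_k$, where $k\le p$. By a \emph{partition} we always mean an ordered partition $\mathbf I=(I_1,\ldots,I_k)$ of $[p]$ into nonempty sets. Let $X_r(I_j)$ be the restriction of $X_r$ to the features in $I_j$. The objective of \citet{fraiman2021} is
\begin{equation*}
\sum_{j=1}^k\sum_{r\in S_j}\frac{\|X_r(I_j)-c_j\|_2^2}{|I_j|},
\end{equation*}
to be minimized over partitions and centroids $c_j\in\mathbb R^{I_j}$. For a fixed partition, the best centroids are restrictions of the class means $\bar X_j$. With $a_{ji}=\sum_{r\in S_j}(X_{ri}-\bar X_{ji})^2$, it therefore remains to minimize
\begin{equation}\label{eq:objective}
F(\mathbf I)=\sum_{j=1}^k\frac1{|I_j|}\sum_{i\in I_j}a_{ji}.
\end{equation}
We call $a_{ji}$ the cost of feature $i$ for class $j$, and denote the minimum of \eqref{eq:objective} by $F^*$. An algorithm has \emph{ratio} $\Lambda$ if it always returns a partition with $F(\mathbf I)\le\Lambda F^*$.

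Our algorithms accept any nonnegative rational matrix $a$. Conversely, a nonnegative integer matrix with polynomially bounded entries is easily turned into data. Write each entry as a sum of four integer squares, $a_{ji}=\sum_{r=1}^4\xi_{jri}^2$, and give class $j$ the eight samples $\pm(\xi_{jri})_{i\in[p]}$. The cost matrix of these data is $2a$. If all entries are squares, two samples per class are enough.

All our algorithms finish with the same step, which freezes the denominators as in \citet{borgwardt2015}. For positive integers $\nu=(\nu_1,\ldots,\nu_k)$ with sum at most $p$, define
\begin{equation}\label{eq:transport}
H(\nu)=\min\Big\{\sum_{j,i}\frac{a_{ji}v_{ji}}{\nu_j}\ :\ v\ge0,\quad \sum_j v_{ji}=1\ \ (i\in[p]),\quad \sum_i v_{ji}\ge\nu_j\ \ (j\in[k])\Big\}.
\end{equation}
This is a transportation problem, so an integral optimal solution can be found in polynomial time. Such a solution is a partition with $|I_j|\ge\nu_j$ for all $j$, and hence with $F(\mathbf I)\le H(\nu)$.

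\section{Theoretical Results}\label{sec:theory}
Our main result holds with both $k$ and $p$ as part of the input.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial time algorithm for minimizing \eqref{eq:objective} whose ratio is
\begin{equation*}
\ln p+O\big(\sqrt{\ln p\,\ln\ln p}\big)
\end{equation*}
as $p\to\infty$, uniformly in $k$ and in the data.
\end{theorem}

The proof occupies Section \ref{sec:proof}. The next theorem shows that the leading term cannot be improved, even by a constant factor.

\begin{theorem}\label{thm:hard}
Let $0<\delta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm has ratio $(1-\delta)\ln p$ for all large $p$, even on integer data with two samples per class.
\end{theorem}

\begin{proof}
We use Corollary 1.5 of \citet{dinur2014}, which builds on \citet{feige1998} and \citet{moshkovitz2015}: for every $\delta'>0$, it is NP-hard to approximate set cover within $(1-\delta')\ln N$, where $N$ is the size of the instance. We take $N$ to be the number of elements plus the number of sets. (Counting the sets makes no difference, since in that reduction they can be taken to be fewer than the elements.)

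Let $C_1,\ldots,C_k$ be sets with union $U$, and let $R=\lceil2/\delta\rceil$. Create one class for each set, one private feature for each class, and $2R$ features for each element, called its copies. Thus $p=k+2R|U|\le2RN$. For class $j$, its private feature has cost $0$, the copies of elements of $C_j$ have cost $1$, and all other features have cost $p^4$. These entries are squares.

If the smallest cover has $s^*$ sets, then $F^*\le s^*\le p$: give every class its private feature, and give each copy to a member of the cover that contains its element. A partition that uses an entry $p^4$ has value at least $p^3$, so a partition $\mathbf I$ with $F(\mathbf I)\le F^*\ln p$ uses none. In such a partition, class $j$ holds its private feature and some number $u_j$ of copies of elements of $C_j$, and contributes $u_j/(u_j+1)$.

Suppose that $s_1$ classes have $u_j\ge R$, and $s_2$ classes have $1\le u_j<R$. An element that is not covered by the former has all its $2R$ copies in the latter, so there are at most $s_2/2$ such elements. Adding one set for each of them gives a cover of size at most
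\begin{equation*}
s_1+\frac{s_2}2\le\Big(1+\frac1R\Big)\Big(\frac{R}{R+1}s_1+\frac{s_2}2\Big)\le\Big(1+\frac\delta2\Big)F(\mathbf I).
\end{equation*}
A ratio of $(1-\delta)\ln p$ would therefore approximate set cover within $(1-\delta/2)\ln(2RN)$, which is at most $(1-\delta/3)\ln N$ for large $N$.
\end{proof}

The reduction uses many classes, whereas in gene expression data $k$ is usually much smaller than $p$. In that regime, exact and approximate minimization behave differently.

\begin{theorem}\label{thm:few}
The following statements hold.
\begin{enumerate}
\item An optimal partition can be found by solving $\binom{p-1}{k-1}$ transportation problems.
\item For rational $0<\delta\le1$, the ratio $1+\delta$ can be attained by solving at most $(1+\log_{1+\delta}p)^k\le e\,k!\,(2/\delta)^kp$ transportation problems.
\item Finding an optimal partition is W[1]-hard with parameter $k$, even with eight samples per class and polynomially bounded integer data. Under the exponential time hypothesis, it cannot be done on such data in time $f(k)\,p^{o(k/\log k)}$ for any function $f$.
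\end{enumerate}
\end{theorem}

\begin{proof}
Let $l_1,\ldots,l_k$ be the sizes in an optimal partition. Since $H(l_1,\ldots,l_k)\le F^*$, trying all size vectors proves the first statement. For the second, try only the vectors with entries $\lceil(1+\delta)^r\rceil$, where $r$ is an integer in $[0,\log_{1+\delta}p]$. One of them satisfies $\nu_j\le l_j\le(1+\delta)\nu_j$ for all $j$, and so $H(\nu)\le(1+\delta)F^*$. The bound on their number follows from $\ln(1+\delta)\ge\delta/2$ and $(1+\ln p)^k\le k!\,ep$.

For the third statement, we reduce from partitioned subgraph isomorphism. An instance is a graph with $\kappa$ edges, an integer $N$, and a nonempty list $L_e$ of maps $e\to[N]$ for each edge $e$. The question is whether the vertices have a labeling whose restriction to every edge $e$ lies in $L_e$. This problem contains the clique problem, so it is W[1]-hard in $\kappa$. \citet{marx2010} proved that under the exponential time hypothesis it cannot be solved in time $f(\kappa)N^{o(\kappa/\log\kappa)}$.

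We first construct an auxiliary problem. Each of $m\ge1$ items must be given to a class that is allowed to take it, and a class $j$ that receives a possibly empty set $J$ contributes
\begin{equation*}
Q_j=\sum_{i\in J}\eta_{ji}-\lambda_j|J|^2.
\end{equation*}
There are two classes $e^+,e^-$ for each edge $e$. For each vertex $v$, order the incident edges, and create a \emph{checker} class $(v,e,e')$ for each consecutive pair $e,e'$. Thus $k\le4\kappa$.

For each edge $e$, create a row of items, consisting of one block for each $\phi\in L_e$ and a single separator item between consecutive blocks. For each checker that involves $e$, say at vertex $v$, the block of $\phi$ contains $\phi(v)$ items marked with that checker. Every item of the row is allowed for $e^+$ and $e^-$. A marked item is also allowed for its checker, with $\eta=2\phi(v)$. Checkers have $\lambda_j=1$, and the other classes have $\lambda_j=2K$, where $K=m^2+1$.

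To define $\eta$ for $e^+$, number the row from left to right. Put $\gamma(r)=0$ if $r=0$ or item $r$ is a separator, and $\gamma(r)=K$ otherwise. Item $r$ gets the value $2K(2r-1)+\gamma(r)-\gamma(r-1)$. These values are positive, increase by at least $2K$ at each step, and the first $r$ of them sum to $2Kr^2+\gamma(r)$. Hence $e^+$ contributes $0$ if it takes nothing or a prefix ending at a separator, and at least $K$ otherwise. Define $\eta$ for $e^-$ in the same way from right to left.

The checkers together contribute at least $-m^2$. So if $Q=\sum_jQ_j\le0$, then every $e^+$ and $e^-$ contributes $0$. Since checkers cannot take separators, the items they receive from the row of $e$ then form exactly one block, that of some $\phi_e\in L_e$. Every choice of one block per row can be obtained in this way, and the checker $(v,e,e')$ contributes
\begin{equation*}
2\phi_e(v)^2+2\phi_{e'}(v)^2-\big(\phi_e(v)+\phi_{e'}(v)\big)^2=\big(\phi_e(v)-\phi_{e'}(v)\big)^2.
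\end{equation*}
Thus the minimum of $Q$ is $0$ if a labeling exists, and at least $1$ otherwise.

We now express $Q$ through averages. Let $b=32K^2m^3$ and $b_j=b/\lambda_j$. The features are the $m$ items, together with $b_j$ private features for each class $j$. For class $j$, its private features have cost $0$, an allowed item $i$ has cost $b_j(b+\eta_{ji})$, and every other feature has cost $p(bm+1)$. A partition that uses an entry of the last kind has value at least $bm+1$. In any other partition, class $j$ holds its private features and a set $J$ of $u_j$ allowed items, and its average is
\begin{equation*}
\frac{b_j\big(bu_j+\sum_{i\in J}\eta_{ji}\big)}{b_j+u_j}=bu_j+\frac{Q_j}{1+\lambda_ju_j/b}.
\end{equation*}
Since $|Q_j|\le4Km^2$, $\lambda_j\le2K$ and $\sum_ju_j=m$, we obtain $|F-bm-Q|\le8K^2m^3/b=1/4$. A labeling therefore exists if and only if $F^*\le bm+1/4$. Both $p$ and the costs are polynomial in $\kappa N$, which completes the reduction.
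\end{proof}

\section{Proof of the Main Theoretical Result}\label{sec:proof}
Until the final proof, we assume that all $a_{ji}$ are positive. An \emph{option} is a pair $o=(j_o,l_o)\in[k]\times[p]$, consisting of a class and a size. Let $P$ be the polytope of points $(x,y)$ that satisfy
\begin{equation*}
0\le y_{oi}\le x_o,\qquad \sum_{o:\,j_o=j}x_o=1,\qquad \sum_i y_{oi}=l_ox_o,\qquad \sum_o y_{oi}=1
\end{equation*}
for all options $o$, classes $j$ and features $i$, and let $C(x,y)=\sum_{o,i}a_{j_oi}\,y_{oi}/l_o$. A partition $\mathbf I$ is encoded by setting $x_o=1$ and $y_o=\mathbf 1_{I_j}$ for each option $o=(j,|I_j|)$, and all other coordinates to zero. This point lies in $P$, and $C$ takes the value $F(\mathbf I)$ there.

Fix a rational point $(x,y)\in P$, and put $B=C(x,y)>0$. Let $q_{oi}=y_{oi}/x_o$ if $x_o>0$, and $q_{oi}=l_o/p$ otherwise. Let $\tau_{oi}=a_{j_oi}\,q_{oi}/l_o$ and $\tau_o=\sum_i\tau_{oi}$. Then $q_o\in[0,1]^p$, and
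\begin{equation}\label{eq:marginals}
\sum_ox_o=k,\qquad\sum_iq_{oi}=l_o,\qquad\sum_ox_oq_{oi}=1,\qquad\sum_ox_o\tau_o=B.
\end{equation}
Our aim is either to round $(x,y)$ to a partition of value at most about $B\ln p$, or to separate it from all encoded partitions.

A \emph{request} is a pair $(d,w)$ consisting of a demand $d\in[0,1]^p$ and a price $w\ge0$. For a list $\cR$ of requests $(d_s,w_s)$ and an integer $t\ge0$, define
\begin{align}
G(\cR,t)=\min\quad&\sum_{j,i}a_{ji}b_{ji}+\sum_sw_s\sum_i(d_{si}-z_{si})\label{eq:G}\\
\text{subject to}\quad&b_{ji}\ge0,\quad\sum_ib_{ji}=t,\quad0\le z_{si}\le d_{si},\quad\sum_jb_{ji}+\sum_sz_{si}\le t.\nonumber
\end{align}
In words, there are $t$ units of every feature, and every class must reserve $t$ units in total. The requests share what is left, and pay their price for each unit of unserved demand. The program is feasible because $k\le p$. We write $\cR+R$ for the list $\cR$ with the request $R$ appended.

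The proof rests on four lemmas. The first two provide the separating inequalities, and the last two carry out the rounding.

\begin{lemma}\label{lem:exchange}
Let $\mathbf I$ be a partition, and let $R_j$ be a request with demand $(1-1/|I_j|)\mathbf 1_{I_j}$ and an arbitrary price. For every list $\cR$ and every $t\ge1$,
\begin{equation*}
\sum_{j=1}^kG(\cR+R_j,t)\le(k-1)G(\cR,t)+G(\cR,t-1)+F(\mathbf I).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\cR'=\cR+R_1+\cdots+R_k$. Take an optimal solution for $G(\cR,t-1)$, add $1/|I_j|$ to $b_{ji}$ for all $j$ and $i\in I_j$, and serve the new requests in full. Every class reserves one more unit, and one more unit of every feature is used. Hence $G(\cR',t)\le G(\cR,t-1)+F(\mathbf I)$, and it remains to prove
\begin{equation}\label{eq:substitutes}
\sum_{j=1}^kG(\cR+R_j,t)\le(k-1)G(\cR,t)+G(\cR',t).
\end{equation}

Form a network with a root and with one node for each class, each feature, and each request in $\cR'$. The root has an arc to each class with flow fixed at $t$, and an arc to request $s$ with cost $-w_s$. Class $j$ has an arc to feature $i$ with cost $a_{ji}$, and request $s$ has an arc to feature $i$ with capacity $d_{si}$. Each feature has an arc to the root with capacity $t$. Unspecified costs are zero, and unspecified capacities are infinite. For a sublist of $\cR'$, the value \eqref{eq:G} is the minimum cost of a circulation that avoids the omitted requests, plus the constant $\sum_sw_s\sum_id_{si}$ taken over the sublist. These constants cancel in \eqref{eq:substitutes}.

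Let $f$ and $f'$ be optimal circulations for $\cR$ and $\cR'$. Decompose $f'-f$ into flows on simple cycles, each of which agrees in sign with $f'-f$ on all its arcs. Since $f$ vanishes on the arcs incident to $R_j$, a cycle through $R_j$ must enter it along the arc from the root. A simple cycle leaves the root at most once, so it meets at most one of $R_1,\ldots,R_k$.

Let $g_j$ be the sum of the cycle flows through $R_j$, and add the remaining cycle flows to $g_1$. On every arc, $f+g_j$ lies between $f$ and $f'$, and it avoids all new requests other than $R_j$. It is therefore feasible for $\cR+R_j$. Taking costs in the identity $\sum_j(f+g_j)=(k-1)f+f'$ gives \eqref{eq:substitutes}.
\end{proof}

Given prices $w_o\ge0$, associate with option $o$ the request $R_o=((1-1/l_o)q_o,\,w_o)$, whose total demand is $l_o-1$. The \emph{exchange inequality} for these prices, a list $\cR$, and an integer $t\ge1$ is
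\begin{equation}\label{eq:exchange}
\sum_ox_o\,G(\cR+R_o,t)\le(k-1)G(\cR,t)+G(\cR,t-1)+B.
\end{equation}

\begin{lemma}\label{lem:cut}
Given an exchange inequality with rational data that fails at $(x,y)$, we can compute in polynomial time a linear function that is strictly larger at $(x,y)$ than at every encoded partition.
\end{lemma}

\begin{proof}
For $q\in[0,1]^p$, let $g_o(q)=G\big(\cR+((1-1/l_o)q,w_o),\,t\big)$. Apart from a linear term in the objective, $q$ enters this linear program only through its right-hand side. An optimal dual solution at $q_o$ therefore gives an affine function $\pi_o+\langle\beta_o,q\rangle$ that is at most $g_o(q)$ on $[0,1]^p$ and equals it at $q_o$. Put
\begin{equation*}
L(x',y')=\sum_o\big(\pi_ox'_o+\langle\beta_o,y'_o\rangle\big)-C(x',y').
\end{equation*}
At the encoding of $\mathbf I$, the value of $L$ is at most $\sum_jg_{(j,|I_j|)}(\mathbf 1_{I_j})-F(\mathbf I)$. By Lemma \ref{lem:exchange}, this is at most $(k-1)G(\cR,t)+G(\cR,t-1)$. On the other hand, $L(x,y)=\sum_ox_og_o(q_o)-B$ exceeds that number, because \eqref{eq:exchange} fails.
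\end{proof}

We now set the parameters of the rounding. Choose integers $T$ and $h$ with
\begin{equation*}
0\le T-\ln p-2\ln\ln p\le2,\qquad4\sqrt{T\ln T}\le h\le5\sqrt{T\ln T},
\end{equation*}
and put $\varepsilon=h/T$ and $N=kT$. We assume that $p$ exceeds an absolute constant, so that
\begin{equation}\label{eq:parameters}
e^T\ge4pT,\qquad20\le h\le T/2,\qquad\varepsilon^2T\ge16\ln T.
\end{equation}
We use two capacities, each with its own prices:
\begin{equation*}
t_1=T+h,\quad w^1_o=\frac{T^4\tau_o}{l_o},\qquad\qquad t_2=4T,\quad w^2_o=\frac{16T^2B}{l_o}.
\end{equation*}
At the first capacity, most of the sampled requests will be served almost completely. At the second, all of them will be served to a constant extent.

For $\alpha\in\{1,2\}$, let $R_o^\alpha$ be the request of option $o$ with price $w_o^\alpha$. Given a sequence of options $o_1,o_2,\ldots$, let $\cR^\alpha$ be the list of the requests $R^\alpha_{o_s}$, and abbreviate the subscript $o_s$ to $s$. The \emph{score} of a sequence of length $N$ is $\Phi=\Phi_1+\cdots+\Phi_5$, where
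\begin{gather*}
\Phi_1=\frac{G(\cR^1,t_1)}{t_1},\qquad\Phi_2=\frac{G(\cR^2,t_2)}{t_2},\qquad\Phi_3=\sum_s\tau_s,\\
\Phi_4=4TB\sum_i\prod_s(1-q_{si}),\qquad\Phi_5=\frac{T^2}{(1-\varepsilon)^{T-h}}\sum_{s,i}\tau_{si}\prod_{s'\ne s}(1-\varepsilon q_{s'i}).
\end{gather*}
All five terms are nonnegative. The third is the main cost, the first two penalize unserved requests, and the last two penalize features that are requested too little.

\begin{lemma}\label{lem:select}
In polynomial time, we can find either an exchange inequality that fails at $(x,y)$, or a sequence of $N$ options with $\Phi\le(T+6)B$.
\end{lemma}

\begin{proof}
Let $D_\alpha=\sum_ox_ow^\alpha_o(l_o-1)$. By \eqref{eq:marginals}, we have $D_1\le T^4B$ and $D_2\le16T^2kB$. Extend $G$ to negative capacities by
\begin{equation*}
G_\alpha(\cR,t)=\begin{cases}G(\cR,t),&t\ge0,\\ G(\cR,0)+|t|D_\alpha,&t<0.\end{cases}
\end{equation*}
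No demand is served at capacity zero, so $G(\cR+R_o^\alpha,0)=G(\cR,0)+w_o^\alpha(l_o-1)$. For $t\le0$, this gives
\begin{equation}\label{eq:negative}
\sum_ox_oG_\alpha(\cR+R^\alpha_o,t)=kG_\alpha(\cR,t)+D_\alpha=(k-1)G_\alpha(\cR,t)+G_\alpha(\cR,t-1).
\end{equation}

Let $M_m$ denote a binomial random variable with parameters $m$ and $1/k$. For a sequence of length $r\le N$, with lists $\cR^1$ and $\cR^2$, define
\begin{equation}\label{eq:potential}
\Psi_\alpha=\frac1{t_\alpha}\Big[\E\,G_\alpha(\cR^\alpha,t_\alpha-M_{N-r})+\frac{N-r}kB\Big],\qquad\alpha=1,2.
\end{equation}
Thus the options not yet chosen are represented by a random loss of capacity. Let $\Psi_3$ be the expectation of $\Phi_3+\Phi_4+\Phi_5$ when the sequence is completed by independent draws, with option $o$ having probability $x_o/k$. Put $\Psi=\Psi_1+\Psi_2+\Psi_3$. When $r=N$, we have $\Psi=\Phi$. We can compute $\Psi$ exactly in polynomial time: \eqref{eq:potential} involves $t_\alpha+1$ linear programs, and each summand of $\Psi_3$ factors over the draws.

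Suppose that $r<N$. We test \eqref{eq:exchange} with prices $w^\alpha$ and list $\cR^\alpha$, for $\alpha=1,2$ and $1\le t\le t_\alpha$. If a test fails, we are done. Otherwise, together with \eqref{eq:negative}, we have for all integers $t\le t_\alpha$
\begin{equation*}
\sum_o\frac{x_o}kG_\alpha(\cR^\alpha+R^\alpha_o,t)\le\Big(1-\frac1k\Big)G_\alpha(\cR^\alpha,t)+\frac1kG_\alpha(\cR^\alpha,t-1)+\frac Bk.
\end{equation*}
Substitute $t=t_\alpha-M_{N-r-1}$ and take expectations. The right-hand side becomes $\E\,G_\alpha(\cR^\alpha,t_\alpha-M_{N-r})+B/k$. Hence appending a random option does not increase $\Psi_1$ or $\Psi_2$ on average, and it preserves $\Psi_3$ on average. We append an option that minimizes $\Psi$, so that $\Psi$ does not increase. It remains to bound $\Psi$ for the empty sequence.

For $t\ge0$, the choice $b_{ji}=t\sum_{o:j_o=j}y_{oi}/l_o$ is feasible in \eqref{eq:G} and shows that $G(\emptyset,t)\le tB$. Consequently
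\begin{equation}\label{eq:initial}
t_\alpha\Psi_\alpha\le t_\alpha B+D_\alpha\,\E(M_N-t_\alpha)_++TB.
\end{equation}
For $\theta>0$ and any integer $m$, we have $\theta m_+\le(1+\theta)^m$. So if $t=(1+\theta)T$ is an integer, then
\begin{equation*}
\E(M_N-t)_+\le\frac1\theta\,\E(1+\theta)^{M_N-t}\le\frac1\theta\Big[\frac{e^\theta}{(1+\theta)^{1+\theta}}\Big]^T.
\end{equation*}
By \eqref{eq:parameters}, this is at most $Te^{-\varepsilon^2T/3}\le T^{-4}$ for $\theta=\varepsilon$, and at most $e^{-2T}\le(4pT)^{-2}$ for $\theta=3$. The middle term in \eqref{eq:initial} is thus at most $B$ in both cases. Since $t_\alpha\ge T+1$, we get $\Psi_1,\Psi_2\le2B$.

Finally, \eqref{eq:marginals} gives $\E q_{si}=1/k$ and $\E\tau_s=B/k$. Therefore $\E\Phi_3=TB$, $\E\Phi_4\le4TBpe^{-T}\le B$, and
\begin{equation*}
\E\Phi_5=T^3B\,\frac{(1-\varepsilon/k)^{N-1}}{(1-\varepsilon)^{T-h}}\le2T^3B\Big[\frac{e^{-\varepsilon}}{(1-\varepsilon)^{1-\varepsilon}}\Big]^T\le2T^3Be^{-\varepsilon^2T/2}\le B.
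\end{equation*}
The five bounds add up to $(T+6)B$.
\end{proof}

\begin{lemma}\label{lem:round}
Given a sequence of $N$ options with $\Phi<2TB$, we can compute in polynomial time a partition with
\begin{equation*}
F(\mathbf I)\le\rho\,\Phi,\qquad\text{where}\quad\rho=\frac{T+h+1}{(1-\varepsilon)^3T}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $(b^\alpha,z^\alpha)$ be optimal for $G(\cR^\alpha,t_\alpha)$. Put $A_\alpha=\sum_{j,i}a_{ji}b^\alpha_{ji}/t_\alpha$, and write the unserved demand of request $s$ as $u_s^\alpha l_s$. Then $\sum_iz^\alpha_{si}=(1-u_s^\alpha)l_s-1$, and
\begin{equation}\label{eq:split}
\Phi_1=A_1+\frac{T^4}{t_1}\sum_s\tau_su_s^1,\qquad\Phi_2=A_2+4TB\sum_su_s^2.
\end{equation}
Since $\Phi_2<2TB$, we have $u_s^2<1/2$ for every $s$. Let $m_i=\sum_sq_{si}$. Since $\Phi_4<2TB$, we have $1-m_i\le\prod_s(1-q_{si})<1/2$, so $m_i>1/2$ for every $i$.

Combine the two solutions as
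\begin{equation}\label{eq:mix}
(b,z)=\frac{1-\varepsilon}{t_1}(b^1,z^1)+\frac\varepsilon{t_2}(b^2,z^2),\qquad\sigma_j=\sum_{s:\,j_s=j}\sum_iz_{si},\qquad\nu_j=1+\lfloor\sigma_j\rfloor.
\end{equation}
We will show that $H(\nu)\le\rho\Phi$, so that solving \eqref{eq:transport} gives the required partition.

We have $\sum_ib_{ji}=1$, $\sum_jb_{ji}+\sum_sz_{si}\le1$, and $z_{si}\le q_{si}/T$. Since $\sum_sq_{si}/\min(m_i,T)\ge1$, there are numbers $\hat z_{si}$ such that
\begin{equation*}
z_{si}\le\hat z_{si}\le\frac{q_{si}}{\min(m_i,T)},\qquad\sum_jb_{ji}+\sum_s\hat z_{si}=1.
\end{equation*}
The matrix $v_{ji}=b_{ji}+\sum_{s:j_s=j}\hat z_{si}$ has column sums $1$ and row sums at least $1+\sigma_j\ge\nu_j$. It is therefore feasible in \eqref{eq:transport}, and
\begin{equation}\label{eq:cost}
H(\nu)\le A_1+A_2+\sum_{s,i}K_{si}\tau_{si},\qquad\text{where}\quad K_{si}=\frac{l_s}{\nu_{j_s}\min(m_i,T)}.
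\end{equation}

To bound $K_{si}$, note that $\nu_j\ge\max(1,\sigma_j)$. For $j=j_s$, this gives
\begin{align*}
(t_1+1)\nu_j&\ge t_1\sigma_j+1\ge(1-\varepsilon)\sum_iz^1_{si}+1\ge(1-\varepsilon)(1-u_s^1)l_s,\\
(t_2+1)\nu_j&\ge t_2\sigma_j+1\ge\varepsilon\sum_iz^2_{si}+1\ge\varepsilon l_s/2.
\end{align*}
By the first line, $K_{si}\le\rho$ whenever $u_s^1\le\varepsilon$ and $m_i\ge T-h$. These pairs $(s,i)$ contribute at most $\rho\Phi_3$ to \eqref{eq:cost}. By the second line, together with $m_i>1/2$ and $h\ge20$, every pair satisfies $K_{si}\le4(4T+1)/\varepsilon\le T^2$.

Since $T^2\varepsilon=Th\ge t_1$, it follows from \eqref{eq:split} that the pairs with $u_s^1>\varepsilon$ contribute at most
\begin{equation*}
T^2\sum_{s:\,u_s^1>\varepsilon}\tau_s\le\frac{T^4}{t_1}\sum_s\tau_su_s^1=\Phi_1-A_1.
\end{equation*}
If $m_i<T-h$, then the inequality $1-\varepsilon q\ge(1-\varepsilon)^q$ for $q\in[0,1]$ gives
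\begin{equation*}
\prod_{s'\ne s}(1-\varepsilon q_{s'i})\ge(1-\varepsilon)^{m_i}\ge(1-\varepsilon)^{T-h},
\end{equation*}
so the pairs with $m_i<T-h$ contribute at most $\Phi_5$. Altogether, $H(\nu)\le\Phi_1+\Phi_2+\rho\Phi_3+\Phi_5\le\rho\Phi$.
\end{proof}

With the four lemmas in hand, we return to Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\Lambda=\rho(T+6)$. Then $\Lambda=T+O(h)=\ln p+O(\sqrt{\ln p\ln\ln p})$. When $p$ is bounded by an absolute constant, we try all partitions. We may thus assume \eqref{eq:parameters} and $\Lambda\le p$.

First suppose that all costs are positive. By Lemmas \ref{lem:cut}, \ref{lem:select} and \ref{lem:round}, given a rational point $(x,y)\in P$, we can in polynomial time either separate it from all encoded partitions, or find a partition of value at most $\Lambda\,C(x,y)$.

We use the following form of the ellipsoid method \citep[Theorem 6.4.1]{gls1988}. Given a strong separation oracle for a nonempty rational polyhedron and a bound on its facet complexity, one can find a point of the polyhedron in oracle-polynomial time. We apply it to the polyhedron that consists of a single point, the encoding of a fixed optimal partition. This point is a $0$--$1$ vector, so the facet complexity is polynomial in $p$. We answer a query $(x,y)$ as follows.
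\begin{enumerate}
\item If $(x,y)\notin P$, return a violated constraint of $P$.
\item If the above procedure separates $(x,y)$ from all encoded partitions, return the separating function.
\item Otherwise, record the partition that was found, and return $C$ as the separating function.
\end{enumerate}
Answers of the first two kinds are always correct. An answer of the third kind is correct if $C(x,y)>F^*$. If it is incorrect, then the partition just recorded has value at most $\Lambda F^*$.

Up to the first incorrect answer, the computation coincides with a run that uses a correct oracle with answers of polynomial size. Within the polynomial time bound for such a run, we therefore either record a partition of value at most $\Lambda F^*$, or receive the optimal partition as output. We stop at that time bound and return the best partition seen.

For a general nonnegative matrix, first scale the costs to integers, so that every nonzero value of $F$ is at least $1/p$. Then add $p^{-3}$ to every entry, which adds $kp^{-3}\le p^{-2}$ to the value of every partition. In terms of the integer matrix, the partition found satisfies
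\begin{equation*}
F(\mathbf I)\le\Lambda F^*+(\Lambda-1)p^{-2}<\Lambda F^*+1/p.
\end{equation*}
If $F^*=0$, this forces $F(\mathbf I)=0$. Otherwise, it gives $F(\mathbf I)\le(\Lambda+1)F^*$.
\end{proof}

\begin{remark}
The relaxation $P$ alone is far too weak for Theorem \ref{thm:main}. Take $r\ge2$ groups, each with $r$ classes and $r+1$ features, and one extra feature, so that $p=r^2+r+1$. A feature of a group has cost $0$ for the classes of that group and cost $p$ for the others. The extra feature has cost $1$ for every class. If no entry $p$ is used, the class holding the extra feature has at most two other features, because the rest of its group must remain nonempty. Hence $F^*=1/3$.

In $P$, let each class put weight $1/r^2$ on the set consisting of the extra feature and all features of its group. Let it spread the remaining weight uniformly over the singletons of its group. Every feature then has total weight $1$, and $C=1/(r+2)$. The integrality gap is therefore at least $(r+2)/3\ge\sqrt p/3$.
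\end{remark}

\section{Algorithm}\label{sec:algorithm}
Algorithm \ref{alg:round} collects the steps that are performed at each query of the ellipsoid method.

\begin{algorithm}[ht]
\begin{enumerate}
\item Given $(x,y)\in P$, compute $B$, the vectors $q_o$, and the prices $w^1$ and $w^2$. Start with an empty sequence of options.
\item Repeat the following two steps $kT$ times.
\begin{enumerate}
\item (Test step) Check \eqref{eq:exchange} for the current list $\cR^\alpha$, for $\alpha=1,2$ and $1\le t\le t_\alpha$. If it fails, return the linear function of Lemma \ref{lem:cut}.
\item (Selection step) Append an option that minimizes the potential $\Psi$ of Lemma \ref{lem:select}.
\end{enumerate}
\item Solve \eqref{eq:G} for $(\cR^1,t_1)$ and $(\cR^2,t_2)$, and compute the sizes $\nu$ by \eqref{eq:mix}.
\item Return the partition given by an integral optimal solution of \eqref{eq:transport}.
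\end{enumerate}
\caption{Rounding or separating a fractional partition of the features}
\label{alg:round}
\end{algorithm}

Every linear program solved in Algorithm \ref{alg:round} is a minimum cost flow problem. The algorithm never has to decide whether a point satisfies all exchange inequalities. It tests only the $O(k\log^2p)$ inequalities that it meets while building its sequence. Once the final partition is known, the centroids are the class means restricted to its parts.

The purpose of this algorithm is to locate the threshold, and its constants are too large for practical use. When there are few classes, the first two parts of Theorem \ref{thm:few} are the appropriate tools. For two classes, as in the three gene expression datasets analyzed by \citet{fraiman2021}, the exact minimizer requires only $p-1$ transportation problems.

\section{Discussion}\label{sec:discussion}
We have shown that the nearest disjoint centroid objective can be minimized in polynomial time within a factor $(1+o(1))\ln p$, and that no smaller multiple of $\ln p$ is possible unless $\mathrm P=\mathrm{NP}$. The algorithms apply to any problem of distributing items among nonempty groups so as to minimize a sum of average nonnegative costs.

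These results concern the training objective in the worst case, and they make no claim about the misclassification rate. The hardness also depends on the requirement that every feature be used. If features could be discarded at no cost, each class would keep only its cheapest feature, and \eqref{eq:objective} would reduce to a minimum cost matching. The intermediate problem, in which a prescribed number of features must be retained, is a natural model of feature selection, and we do not know its threshold. Two other questions remain open: whether the second term in Theorem \ref{thm:main} can be reduced to a constant, and whether the same ratio can be attained without the ellipsoid method.

\end{document}
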